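# How Many Examples Is a Rollout Worth? Tight Bounds for Imitation Learning with Cost-to-Go

Claude

*Autonomous unpublished manuscript*

## Abstract

The AggreVaTe and NRPI algorithms of Ross and Bagnell spend a whole rollout to label one state-action pair. We determine how much of this expense can be avoided. Consider horizon $T$, $A$ actions and a class of $K\ge \mathrm{poly}(A,T)$ policies. The minimax number of episodes needed to come within $\epsilon$ of the expert is
$$\Theta\!\left(\frac{A\,T^2\log K}{\epsilon^2\,\min\{m,r\}}\right).$$
Here $m$ is the number of times per episode that the learner may take control, and $r$ measures how robustly some policy in the class can stand in for the expert. Existing analyses cannot be improved with one turn of control ($m=1$), or when only the expert's own cost-to-go is assumed to be matched ($r=1$). When both restrictions are lifted, a new algorithm saves a full factor of $T$.

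## 1 Introduction

An expert is often useful even when its actions cannot be copied. A planner may rely on privileged information, a human may use a different interface, and a reference sentence may be one of many correct answers. Ross and Bagnell [15] address such problems by learning from the *cost* of actions. In AggreVaTe, the learner acts up to a random time and the expert finishes the episode. In NRPI, the order is reversed. Both reduce policy search to no-regret learning, and both obtain one training example per trajectory. Ross and Bagnell list this as a limitation, since DAgger [16] obtains $T$.

Consider a student in a car with dual controls who receives one score at the end of each drive. The instructor can take over once, as in AggreVaTe, or the wheel can change hands many times. With more changes, more of the student's decisions are followed by competent driving, but they all share the same score. It is not clear whether anything is gained.

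We show that each turn at the wheel is worth one example, up to a constant factor, however long the turn lasts. The upper bound comes from an algorithm we call Relay, which gives the learner a random subset of the steps in a window. The matching lower bound holds for every learner. Relay needs a stronger assumption on the policy class than AggreVaTe does, and we prove that this is necessary as well, with a tight bound at every intermediate strength.

To our knowledge these are the first tight bounds on the horizon dependence of learning from sampled expert rollouts. Sun et al. [18] prove a lower bound for noisy cost-to-go feedback, but only for horizon one. The sharp rates of [7, 14] concern learning from action labels. Viano et al. [19] assume a realizable value class and observe no costs. The exponential lower bounds of [8, 10, 11] concern settings where the error terms in the guarantees of [15] need not be small. In our hard instances those terms are zero.

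## 2 Imitation Learning with Many Turns

### 2.1 Preliminaries

We work with a finite Markov decision process with horizon $T$ and an action set $\mathcal A$ of size $A\ge2$. The state includes the time step. Costs are non-negative, possibly random, and sum to at most $1$ on every trajectory. (A bound $B$ in place of $1$ multiplies all our bounds on excess cost by $B$.)

We write $J(\pi)$ for the expected total cost of $\pi$ and $d^t_\pi$ for its state distribution at time $t$. The expected cost of taking $a$ in $s$ and then following $\sigma$ is $Q^\sigma(s,a)$, and $Q^\sigma(s,\pi)=\sum_a\pi(a|s)Q^\sigma(s,a)$. Logarithms are natural, and $c>0$ denotes a universal constant.

The learner knows a class $\Pi$ of at most $K$ Markov policies. It knows neither the process nor the Markov expert $\pi^*$. It runs $n$ episodes from the initial distribution. At each step it sees the state and either chooses an action or lets the expert act. In both cases it sees the action and the cost. A **turn** is a maximal interval of steps at which the learner acts.

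The learner then returns a policy $\hat\pi$, which runs unaided. This policy may be randomized, history dependent and outside $\Pi$. Its **excess cost** is $\mathbb E J(\hat\pi)-J(\pi^*)$.

We say that $\Pi$ has **depth $r$** if it contains a policy $\pi^\circ$ with
$$Q^\sigma(s,\pi^\circ)\le Q^\sigma(s,\pi^*)$$
for every state $s$ and every continuation $\sigma$ of the following form. Each of the next $r-1$ actions is chosen by a fixed member of $\Pi\cup\{\pi^*\}$, possibly a different one at each step, and all later actions are chosen by $\pi^*$.

Depth $1$ says that $\pi^\circ$ does as well as the expert under the expert's own cost-to-go. This is the condition that AggreVaTe exploits. Depth $T$ holds whenever the actions of some policy in $\Pi$ have the same effect as the expert's. Depth $r$ implies every smaller depth.

Let $\mathcal E(n,m,r)$ be the minimax excess cost over problems of depth $r$, for learners that use $n$ episodes and at most $mn$ turns in total.

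### 2.2 Algorithm: Relay

Fix a window length $b\le T$. Split $\{1,\dots,T\}$ into consecutive windows $B_1,\dots,B_L$ of length $b$, the last possibly shorter. For a policy $q$ and a set $S\subseteq B_j$, the **hybrid** $\sigma(q,j,S)$ follows $q$ at the times in $B_1\cup\dots\cup B_{j-1}\cup S$ and follows the expert at all other times. It uses at most $b$ turns.

**Algorithm 1 (Relay).** Let $w_1$ be uniform on $\Pi$ and let $\eta=\sqrt{\log K/(nA)}$. For $i=1,\dots,n$:

1. Let $q_i(a|s)=\sum_\pi w_i(\pi)\pi(a|s)$.
2. Draw a pair $(j,k)$ with $1\le k\le|B_j|$, with probability proportional to $k^{-1/2}$.
3. Draw $S$ uniformly from the $k$-element subsets of $B_j$.
4. Run $\sigma(q_i,j,S)$ for one episode and record the total cost $R$.
5. For each $\pi\in\Pi$, set
$$\hat\ell_i(\pi)=\frac{R}{\sqrt k}\sum_{t\in S}\left(\frac{\pi(a_t|s_t)}{q_i(a_t|s_t)}-1\right),\qquad w_{i+1}(\pi)\propto w_i(\pi)e^{-\eta\hat\ell_i(\pi)}.$$

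Return $\bar\pi$, which draws $i$ uniformly at the start of an episode and follows $q_i$.

For $b=1$ this is AggreVaTe with exponential weights on importance-weighted costs, as in EXP4 [2]. For larger $b$, the single number $R$ labels $k$ actions at once. Relay never reads the expert's actions.

### 2.3 Analysis

Draw $(j,k)$ uniformly from its $T$ possible values, $S$ as in step 3, and $t$ uniformly from $S$. With $\sigma=\sigma(q,j,S)$, define the loss
$$\ell_q(\pi)=\mathbb E_{j,k,S,t}\;\mathbb E_{s\sim d^t_\sigma}\big[Q^\sigma(s,\pi)-Q^\sigma(s,\pi^*)\big].$$
Let $\epsilon_{\rm class}=\min_{\pi\in\Pi}\mathbb E\,\frac1n\sum_i\ell_{q_i}(\pi)$.

**Theorem 2.1.** *After $n\ge b\log K/A$ episodes of Relay,*
$$\mathbb EJ(\bar\pi)\le J(\pi^*)+T\epsilon_{\rm class}+8T\sqrt{\frac{A\log K}{bn}}.$$
*If $\Pi$ has depth $b$, then $\epsilon_{\rm class}\le0$.*

Combining this with the lower bounds of Section 3 gives our main result. All proofs are in the Appendix.

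**Theorem 2.2.** *Let $K\ge(4AT)^6$, $n\ge1$ and $m,r\in\{1,\dots,T\}$. Put*
$$\Delta=T\sqrt{\frac{A\log K}{n\min\{m,r\}}}.$$
*Then $c\min\{1,\Delta\}\le\mathcal E(n,m,r)\le\min\{1,8\Delta\}$.*

The extreme cases, for $\epsilon$ below a universal constant, are as follows.

| Depth | Turns per episode | Episodes for excess cost $\epsilon$ |
|---|---|---|
| $1$ | unlimited | $\Theta(AT^2\log K/\epsilon^2)$ |
| $T$ | one | $\Theta(AT^2\log K/\epsilon^2)$ |
| $T$ | unlimited | $\Theta(AT\log K/\epsilon^2)$ |

Some lower limit on $K$ is needed, since testing each policy separately takes $\tilde O(K/\epsilon^2)$ episodes for any horizon.

### 2.4 Discussion

**Relay as a reduction.** The identity behind Theorem 2.1 is $J(q)-J(\pi^*)=T\ell_q(q)$. The usual performance difference lemma [3, 9] transfers time steps from the expert to the learner in chronological order. Ours transfers them in random order within each window, as in the Shapley value [17]. Any step of $S$ could then have been the last one transferred, so one rollout informs $k$ terms of the sum.

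**Comparison to earlier methods.** Mixing expert and learner control is an old idea [4, 5, 16], and alternating control has recently been used to guide on-policy reinforcement learning [1]. What is new here is the rate it achieves and the proof that this rate is optimal. The estimator in step 5 is a likelihood-ratio estimator [20]. Sampling subset sizes with inverse square-root weights is known from Shapley value estimation [12]. Playing per-step mixtures of a finite class follows [13].

## 3 Lower Bounds for Rollouts and Resets

In each hard instance there are two good actions at time $t$. One is the expert's action $e_t$, which is unpredictable on a new input. The other is the action $y_t$ of an unknown policy in $\Pi$. We call an action

- a **departure** if it differs from $e_t$;
- a **substitution** if it is a departure and equals $y_t$;
- a **mistake** if it differs from both $e_t$ and $y_t$.

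The only cost is a final bit with mean $\frac12+\gamma f$, where $f\in[0,1]$ is a penalty. We need $f$ to be large on average for an uninformed learner. We also need it to have very small variance over $y$, whatever the learner tries.

**Deferred charges.** For the bound in terms of depth, every mistake is charged, and a substitution is charged once $r$ mistakes have followed it. The penalty is the number of charges divided by $T$. A substitution is harmless if the expert takes over soon enough. Early in a long run of errors, however, it costs as much as a mistake. Only about $r$ actions per episode remain informative.

**Covering the mistakes.** For the bound in terms of turns, the penalty is the cheapest way to cover the mistakes by dyadic intervals, where an interval costs its length plus a fixed fee. A long stretch of uninformed play is almost always covered whole. Its penalty is then nearly deterministic, so each turn contributes only a bounded amount of variance.

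### 3.1 Analysis

Throughout, $K\ge(4AT)^6$. In all our instances, both the expert and some member of $\Pi$ are optimal from every state. In particular, the classification term in Theorem 2.1 of [15] is zero under every state distribution.

**Theorem 3.1.** *Every learner has excess cost at least $c\min\{1,T\sqrt{A\log K/(nr)}\}$ on some problem of depth $r$. This holds with unlimited turns, with known deterministic transitions, and even if the learner is told the expert's action at every step of training.*

**Theorem 3.2.** *Every learner that uses at most $mn$ turns in total, where $m\ge1$, has excess cost at least $c\min\{1,T\sqrt{A\log K/(mn)}\}$ on some problem in which a member of $\Pi$ induces exactly the same transitions and costs as the expert.*

The second theorem settles two neighboring settings. The first is that of NRPI and PSDP [3] with a perfect exploration distribution.

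**Corollary 3.3.**

*(a) Suppose that each episode starts from a sample of $d^t_{\pi'}$, for a time $t$ chosen by the learner and an unknown $\pi'\in\Pi$, with no other access to an expert. The minimax value of $\mathbb EJ(\hat\pi)-J(\pi')$ is $\Theta(\min\{1,T\sqrt{A\log K/n}\})$. NRPI with exponential weights attains it.*

*(b) Suppose that $\pi^*\in\Pi$ but the expert's actions are not shown. With $m\le T$ turns per episode, the minimax excess cost is $\Theta(\min\{1,T\sqrt{A\log K/(mn)}\})$.*

The full-information version of AggreVaTe launches several rollouts from one state. Such restarts gain at most a logarithmic factor.

**Theorem 3.4.** *Suppose that the learner of Theorem 3.1 may also start each episode from any state it names. Its excess cost on some problem of depth $r$ is still at least*
$$c\min\left\{1,\;T\sqrt{\frac{A\log K}{nr\log(4AT)}}\right\}.$$

## 4 Discussion and Future Work

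**Contribution.** One example per trajectory is the true limit under the assumption that AggreVaTe uses, and also under the interaction that AggreVaTe and NRPI use. It can be exceeded only by changing both. The improvement is then a factor of $\min\{m,r\}$, and no learner gains more.

**Limitations.** The results are statistical. Relay takes time linear in $K$ and returns a mixture of policies. If the expert belongs to $\Pi$ and its actions are visible, behavior cloning is preferable [7]. Our hard instances have very large state spaces, and we have not optimized constants. Theorem 3.2 does not allow restarts or expert labels during the learner's turns. We do not address the term for imperfect exploration distributions in the NRPI bound.

**Future Work.** The expert in our instances has expected cost $1/2$, and the minimax rate for an expert that almost never fails remains open. It would also be useful to obtain the rate of Relay from a classification oracle, and to decide whether the extra logarithm in Theorem 3.4 is necessary.

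## References

[1] D. Affinita, M. Xu, R. Reiter, D. Scaramuzza, P. Fua. Adaptive expert guidance for efficient on-policy reinforcement learning. arXiv:2610.06019, 2026.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.

[4] K.-W. Chang, A. Krishnamurthy, A. Agarwal, H. Daumé III, J. Langford. Learning to search better than your teacher. *ICML*, 2015.

[5] H. Daumé III, J. Langford, D. Marcu. Search-based structured prediction. *Machine Learning*, 2009.

[6] B. Derrida, M. Retaux. The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.*, 2014.

[7] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

[8] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

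[9] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[10] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[11] G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

[12] W. Li, Y. Yu. One sample fits all: approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.

[13] Y. Li, C. Zhang. On efficient online imitation learning via classification. *NeurIPS*, 2022.

[14] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[15] S. Ross, J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

[16] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

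[17] L. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.

[18] W. Sun, A. Venkatraman, G. Gordon, B. Boots, J. A. Bagnell. Deeply AggreVaTeD: differentiable imitation learning for sequential prediction. *ICML*, 2017.

[19] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

[20] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

# Appendix: Proofs and Detailed Bounds

## Lemmas

We use two standard facts.

- By the Efron–Stein inequality, a function of independent variables $X_1,\dots,X_k$ that is $1$-Lipschitz in each argument has variance at most $\sum_i\mathrm{Var}\,X_i$.
- For Bernoulli means $p,p'\in[\frac12,\frac34]$, we have $\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le6(p-p')^2$.

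A **table** $x=(x^1,\dots,x^K)$ consists of $K$ independent uniform strings in $\mathcal A^T$. The first lemma says that choosing a move after seeing the table gives little advantage against diffuse weights on its rows.

**Lemma A.1.** *Let $U$ be finite, let $g:U\times\mathcal A^T\to[0,1]$, and let $\bar g(u)$ be the mean of $g(u,y)$ for uniform $y$. Fix weights $0\le w(\theta)\le\omega$. Let $X$ be either of*
$$\max_u\sum_\theta w(\theta)\big[g(u,x^\theta)-2\bar g(u)\big],\qquad\max_u\sum_\theta w(\theta)\big[\tfrac12\bar g(u)-g(u,x^\theta)\big].$$
*Then $\mathbb Ee^{X/\omega}\le|U|$, and hence $\mathbb EX\le\omega\log|U|$.*

*Proof.* For $s\in[0,1]$ we have $e^s\le1+2s$ and $e^{-s}\le1-s/2$. So for $\alpha=w(\theta)/\omega$,
$$\mathbb Ee^{\alpha g(u,x^\theta)}\le e^{2\alpha\bar g(u)},\qquad \mathbb Ee^{-\alpha g(u,x^\theta)}\le e^{-\alpha\bar g(u)/2}.$$
By independence, each sum $X_u$ inside the maximum satisfies $\mathbb Ee^{X_u/\omega}\le1$. Sum over $u$ and apply Jensen's inequality. ∎

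We will reduce learning to the following game. It is specified by finite sets $U_0\subseteq U$ and a function $F:U\times\mathcal A^T\to[0,1]$. Write $\bar F(u)$ and $V(u)$ for the mean and variance of $F(u,y)$ for uniform $y$.

A hidden index $\theta$ is uniform on $\{1,\dots,K\}$. In each round $i\le n$, the player sees a fresh table $x_i$, picks $u_i\in U$, and observes a bit with mean $\frac12+\gamma F(u_i,x_i^\theta)$. In round $n+1$, it sees a fresh table, picks $u_{n+1}\in U_0$, and loses $F(u_{n+1},x_{n+1}^\theta)$. The player may randomize.

**Lemma A.2.** *Suppose that $\bar F\ge\frac14$ on $U_0$ and that the player always satisfies $\sum_{i\le n}V(u_i)\le nv$. Suppose also that $\log K\ge3$ and $\sqrt K\ge\max\{32,1/v\}\log|U|$. If*
$$\gamma=\min\left\{\tfrac14,\ \tfrac1{12}\sqrt{\log K/(nv)}\right\},$$
*then the expected loss is at least $1/32$.*

*Proof.* Let $\mathbb E$ and $\Pr$ refer to the true game, including the draw of $\theta$. Let $\mathbb E_0$ refer to a null game in which the $i$th bit has mean $\frac12+\gamma\bar F(u_i)$.

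Let $\Lambda_i(\theta)$ be the likelihood ratio of the game with index $\theta$ to the null game after $i$ rounds. Let $\tau(\theta)$ be the first $i\le n$ with $\Lambda_i(\theta)>\sqrt K$, or $\infty$ if there is none. Put
$$w_i(\theta)=\frac{\Lambda_{i-1}(\theta)\,\mathbf 1\{\tau(\theta)\ge i\}}{K}\le K^{-1/2}.$$
These weights are determined before $x_i$ is drawn. Given the past, $(x_i,u_i)$ has the same law in both games. So for every bounded $\phi$ and every $i\le n+1$,
$$\mathbb E\big[\mathbf 1\{\tau\ge i\}\,\phi(u_i,x_i^\theta)\big]=\mathbb E_0\sum_\theta w_i(\theta)\,\phi(u_i,x_i^\theta).\tag{1}$$

Take $g=(F-\bar F)^2$, so that $\bar g=V$. The chain rule for relative entropy, (1) and Lemma A.1 give
$$\begin{aligned}\mathbb E\log\Lambda_{n\wedge\tau}(\theta)&\le6\gamma^2\sum_{i\le n}\mathbb E\big[\mathbf 1\{\tau\ge i\}\,g(u_i,x_i^\theta)\big]\\&\le6\gamma^2\sum_{i\le n}\big(2\,\mathbb EV(u_i)+K^{-1/2}\log|U|\big)\\&\le18\gamma^2nv\le\tfrac18\log K.\end{aligned}$$

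The negative part of $\log\Lambda_{n\wedge\tau}(\theta)$ has expectation at most $1/e$. This follows by changing measure to the null game and using $s\log(1/s)\le1/e$. Therefore
$$\tfrac12\log K\cdot\Pr(\tau\le n)\le\tfrac18\log K+1/e\le\tfrac14\log K,$$
so $\Pr(\tau>n)\ge\frac12$.

Finally, apply (1) in round $n+1$, and the second part of Lemma A.1 with $g=F$:
$$\mathbb EF(u_{n+1},x^\theta_{n+1})\ge\tfrac12\cdot\tfrac14\Pr(\tau>n)-K^{-1/2}\log|U|\ge\tfrac1{16}-\tfrac1{32}.\qquad∎$$

In our applications $|U|\le A^{3T}$ and $v\ge1/(AT^2)$. The conditions on $K$ then follow from $K\ge(4AT)^6$.

## Relay Reduction Analysis

**Lemma A.3.** *For every Markov policy $q$, $\;J(q)-J(\pi^*)=T\ell_q(q)$.*

*Proof.* Let $J_{j,k}$ be the mean of $J(\sigma(q,j,S))$ over the $k$-element subsets $S$ of $B_j$.

For $t\in S$, the hybrids $\sigma=\sigma(q,j,S)$ and $\sigma(q,j,S\setminus\{t\})$ differ only at time $t$. Their costs therefore differ by
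$$\mathbb E_{s\sim d^t_\sigma}[Q^\sigma(s,q)-Q^\sigma(s,\pi^*)].$$
Removing a uniform element from a uniform $k$-element subset leaves a uniform $(k-1)$-element subset. Hence
$$T\ell_q(q)=\sum_j\sum_{k=1}^{|B_j|}(J_{j,k}-J_{j,k-1}).$$
This sum telescopes, because $J_{1,0}=J(\pi^*)$, $J_{j,|B_j|}=J_{j+1,0}$ and $J_{L,|B_L|}=J(q)$. ∎

Let $Z=\sum_j\sum_{k\le|B_j|}k^{-1/2}$. Since $L\le2T/b$, we have $Z\le2L\sqrt b\le4T/\sqrt b$.

**Lemma A.4.** *We always have $\hat\ell_i(\pi)\ge-\sqrt b$ and $\sum_\pi w_i(\pi)\hat\ell_i(\pi)=0$. Conditionally on the earlier episodes,*
$$\mathbb E\hat\ell_i(\pi)=\frac TZ\big(\ell_{q_i}(\pi)-\ell_{q_i}(q_i)\big),\qquad\mathbb E\sum_\pi w_i(\pi)\hat\ell_i(\pi)^2\le A.$$

*Proof.* Drop the index $i$ and put $\xi_t(\pi)=\pi(a_t|s_t)/q(a_t|s_t)-1$. The first two claims follow from $\xi_t\ge-1$ and $\sum_\pi w(\pi)\xi_t(\pi)=0$.

Now condition on $(j,k,S)$. All weights are positive, so $q(a|s)>0$ whenever $\pi(a|s)>0$. Thus, for $t\in S$, the variable $\xi_t(\pi)$ has mean zero given the episode up to $s_t$. Costs incurred before time $t$ do not contribute to its correlation with $R$, and
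$$\mathbb E[R\,\xi_t(\pi)]=\mathbb E_{s\sim d^t_\sigma}[Q^\sigma(s,\pi)-Q^\sigma(s,q)].$$
The pair $(j,k)$ has probability $1/(Z\sqrt k)$, and the estimator carries a further factor $1/\sqrt k$. Each $t\in S$ thus receives weight $1/(Zk)$, which gives the stated mean.

For the second moment, $R^2\le1$ and the $\xi_t(\pi)$ are martingale differences. Moreover,
$$\sum_\pi w(\pi)\,\mathbb E[\xi_t(\pi)^2\mid s_t]\le\sum_{a:\,q(a|s_t)>0}\frac{\sum_\pi w(\pi)\pi(a|s_t)^2}{q(a|s_t)}\le A.$$
Sum over the $k$ elements of $S$ and divide by $k$. ∎

*Proof of Theorem 2.1.* The condition on $n$ gives $\eta\sqrt b\le1$. Since $e^{-s}\le1-s+s^2$ for $s\ge-1$, Lemma A.4 yields
$$\log\sum_\pi w_i(\pi)e^{-\eta\hat\ell_i(\pi)}\le\eta^2\sum_\pi w_i(\pi)\hat\ell_i(\pi)^2.$$
For any $\pi\in\Pi$, the sum of the left sides over $i$ is at least $-\eta\sum_i\hat\ell_i(\pi)-\log K$. Taking expectations,
$$-\mathbb E\sum_i\hat\ell_i(\pi)\le\frac{\log K}\eta+\eta nA=2\sqrt{nA\log K}.\tag{2}$$
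Lemmas A.3 and A.4 now give
$$\mathbb EJ(\bar\pi)-J(\pi^*)=\frac Tn\,\mathbb E\sum_i\ell_{q_i}(q_i)\le\frac Tn\,\mathbb E\sum_i\ell_{q_i}(\pi)+2Z\sqrt{\frac{A\log K}n}.$$
Minimizing over $\pi$ and using $Z\le4T/\sqrt b$ proves the bound.

For the last claim, let $t\in B_j$. After time $t$, the hybrid uses $q_i$ only within the next $b-1$ steps. Using $q_i$ at a step amounts to drawing a policy from $w_i$ independently for that step. So $Q^\sigma$ is an average over continuations allowed in the definition of depth $b$, and $\ell_{q_i}(\pi^\circ)\le0$. ∎

## Lower Bound Analysis

The constructions share the following frame. Hiding information behind random labels is a standard device; see for instance [8, 10].

An instance is specified by an index $\theta\le K$ and a **key**. The key assigns a string $e(\rho)\in\mathcal A^T$ and a pad $\kappa(\rho)\in\{0,1\}^T$ to each label $\rho\le(n+1)^2$.

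The initial state consists of a uniform label $\rho$ and an independent table $x$. Both remain part of the state. The class is $\Pi=\{\pi_1,\dots,\pi_K\}$, where $\pi_{\vartheta}$ plays the $t$th entry of $x^\vartheta$ at time $t$. The expert plays $e_t(\rho)$.

Departures, substitutions and mistakes are defined with $e=e(\rho)$ and $y=x^\theta$. The only cost is a bit at time $T$ with mean $\frac12+\gamma f$, where $f=0$ if there are no mistakes.

We draw $\theta$ and the key uniformly. A lower bound on the average excess cost then holds for some fixed instance.

Consider the $n$ training episodes and one test episode of $\hat\pi$. Their labels are all distinct with probability at least $\frac12$, independently of $\theta$ and the key. On this event, the strings and pads of these episodes are independent and uniform. Since $f\ge0$,
$$\text{excess cost}\ \ge\ \tfrac\gamma2\,\mathbb E[\,f\text{ on the test episode}\mid\text{distinct labels}\,].\tag{3}$$

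### Deferred charges

*Proof of Theorem 3.1.* The state records the actions taken so far, so transitions are known and deterministic. Let $Tf(a,e,y)$ be the number of mistakes, plus the number of substitutions that are followed by at least $r$ mistakes.

From any state, making no further mistakes adds no charges. Hence both $\pi^*$ and $\pi_\theta$ are optimal from every state.

*Depth.* Given $(\rho,x)$, the policies in $\Pi\cup\{\pi^*\}$ ignore past actions. Playing $y_t$ in place of $e_t$ therefore leaves an allowed continuation unchanged. It creates at most one substitution, which is followed by at most $r-1$ mistakes and so is not charged. No other charge is affected. Thus $\Pi$ has depth $r$, with $\pi^\circ=\pi_\theta$.

*Reduction to the game.* Reveal all of $e$ at the start of each training episode. A player can simulate the learner by drawing the distinct labels and the strings $e$ itself. Its training move is $u=(a,e)$, with $F(u,y)=f(a,e,y)$.

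In the test episode, $e$ is independent of everything the learner sees. The move is $u=a\in U_0=\mathcal A^T$, with $F(u,y)=\mathbb E_ef(a,e,y)$. Each step is a mistake with probability $(1-1/A)^2\ge\frac14$, so $\bar F\ge\frac14$ on $U_0$. Also $|U|=A^{2T}+A^T\le A^{3T}$.

*Variance.* Fix $(a,e)$, and let $N$ be the number of departures. For uniform $y$, each departure is independently a substitution with probability $p=1/A$. We have $Tf=N-H$, where $H$ is the number of uncharged substitutions.

Read the departures backwards in time, writing $\mathsf s$ for a substitution and $\mathsf m$ for a mistake. Then $H$ has the law of the number of letters $\mathsf s$ among the first $N$ letters (or all letters, if there are fewer) of the word
$$\mathsf s^{G_1}\mathsf m\,\mathsf s^{G_2}\mathsf m\cdots\mathsf s^{G_r}\mathsf m.$$
Here the $G_i$ are independent, with $\Pr(G_i=k)=p^k(1-p)$. Inserting one $\mathsf s$ changes this count by $0$ or $1$. By Efron–Stein,
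$$\mathrm{Var}\,H\le \frac{rp}{(1-p)^2}\le\frac{4r}A.$$

Every training move therefore has $V(u)\le v:=4r/(AT^2)$. Lemma A.2 and (3) give excess cost at least $\gamma/64$, where $\gamma=\min\{\frac14,\frac T{24}\sqrt{A\log K/(nr)}\}$. ∎

### Covering the mistakes

Let $T'$ be the largest power of two not exceeding $T$. The dyadic intervals are $I_0=\{1,\dots,T'\}$ and those obtained from it by repeated halving.

For a set $W$ of times and a dyadic interval $I$, define
$$\Phi_I(W)=\min_{\mathcal C}\sum_{I'\in\mathcal C}(|I'|+15),$$
where $\mathcal C$ ranges over families of dyadic subintervals of $I$ that cover $W\cap I$. If $I$ has halves $I'$ and $I''$, then
$$\Phi_{\{t\}}(W)=16\cdot\mathbf 1\{t\in W\},\qquad\Phi_I=\min\{|I|+15,\ \Phi_{I'}+\Phi_{I''}\}.\tag{4}$$
Put $f(W)=\Phi_{I_0}(W)/(T'+15)$. This function is monotone and subadditive, with $f(\emptyset)=0$ and $f(I_0)=1$.

**Lemma A.5.** *Let $S$ be a union of $k$ intervals of times. Let $W$ contain each element of $S$ independently with probability $(1-1/A)^2$. Then $\mathrm{Var}\,f(W)\le Ck/(AT^2)$ for a universal constant $C\ge1$. If $S\supseteq I_0$, then $\mathbb Ef(W)\ge\frac14$.*

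*Proof.* For the mean, color $I_0$ at random with four colors. By subadditivity, each color class has expected penalty at least $\frac14$. The set $W$ stochastically dominates a color class, and $f$ is monotone.

For the variance, first consider a dyadic interval $I\subseteq S$ of length $2^j$. Let $D_j$ have the law of $|I|+15-\Phi_I(W)$.

By (4), $D_0$ equals $16$ with probability $p=1-(1-1/A)^2\le\min\{\frac34,\frac2A\}$, and equals $0$ otherwise. Also $D_{j+1}$ has the law of
$$(D_j+D_j'-15)_+,$$
where $D'_j$ is an independent copy of $D_j$. This is a recursion of the type studied by Derrida and Retaux [6], and we control it by the usual exponential moments.

Let $z=6/5$ and $M_j=\mathbb Ez^{D_j}-1$. For $s\ge0$ we have $z^{(s-15)_+}-1\le z^{-15}(z^s-1)$. Therefore
$$M_{j+1}\le z^{-15}(2+M_j)M_j.$$
Since $z^{15}>15$ and $z^{16}<19$, we have $M_0=p(z^{16}-1)\le36/A$ and
$$z^{-15}(2+M_0)\le\tfrac54z^{-15}+\tfrac34z\le\tfrac1{12}+\tfrac9{10}=\tfrac{59}{60}.$$
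By induction, $M_j\le(59/60)^jM_0$. Using $s^2\le2(z^s-1)/(\log z)^2$ for $s\ge0$, we obtain
$$\sum_{j\ge0}\mathbb ED_j^2\le C'/A$$
for a universal constant $C'$.

Now partition $S\cap I_0$ into its maximal dyadic intervals. Each component of $S$ contains at most two of any given length, because if it contained three, the parent of the middle one would also lie in $S$.

The values $\Phi_I(W)$ on these maximal intervals are independent. By (4), $\Phi_{I_0}(W)$ is a function of these values that is $1$-Lipschitz in each. Efron–Stein gives
$$\mathrm{Var}\,\Phi_{I_0}(W)\le2k\sum_j\mathbb ED_j^2\le 2kC'/A.$$
Divide by $(T'+15)^2\ge T^2/4$. ∎

*Proof of Theorem 3.2.* Let $W$ be the set of times at which mistakes are made, and use the penalty $f(W)$. The state at time $t$ consists of $t$, $\rho$, $x$ and the padded bits
$$\mathbf 1\{t'\in W\}\oplus\kappa_{t'}(\rho),\qquad t'<t.$$
For a fixed instance, the state determines the past mistakes, so this is a fully observed Markov decision process.

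From every state, the actions of $\pi^*$ and $\pi_\theta$ give the same next state and the same cost distribution. Both policies are optimal from every state, because $f$ is monotone.

*Reduction to the game.* Given distinct labels, the padded bits and the expert's displayed actions are fresh uniform variables. A player can generate them without knowing $\theta$.

Its move is $u\in U=(\mathcal A\cup\{\star\})^T$. Here $u_t=\star$ if the expert acts at time $t$, and $u_t$ is the learner's action otherwise. Test moves lie in $U_0=\mathcal A^T$.

Condition on $\theta$ and on everything shown before the final cost. The entries $e_t$ with $u_t\ne\star$ are still independent and uniform, because the pad hides their effect. So the cost has mean $\frac12+\gamma F(u,x^\theta)$, where
$$F(u,y)=\mathbb E_e\,f\big(\{t:\ u_t\notin\{\star,e_t,y_t\}\}\big).$$

*Variance.* For uniform $e$ and $y$, the set of mistakes has the law in Lemma A.5, with $S$ the union of the learner's turns. Averaging over $e$ cannot increase variance. So a move with $k$ turns has $V(u)\le Ck/(AT^2)$. The same lemma gives $\bar F\ge\frac14$ on $U_0$.

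The budget of $mn$ turns gives $\sum_iV(u_i)\le nv$ with $v=Cm/(AT^2)$. Lemma A.2 and (3) complete the proof. ∎

### Consequences

*Proof of Theorem 2.2.* The instances of Theorem 3.2 have depth $T$, and hence depth $r$. The lower bound is the larger of the bounds in Theorems 3.1 and 3.2.

For the upper bound, run Relay with $b=\min\{m,r\}$. If $n\ge b\log K/A$, apply Theorem 2.1. Otherwise $\Delta>TA/b\ge1$, and the bound is trivial. ∎

*Proof of Corollary 3.3.* (a) In the instances of Theorem 3.2, take $\pi'=\pi_\theta$. Then $d^t_{\pi'}=d^t_{\pi^*}$. A reset to this distribution is simulated by letting the expert take the first $t-1$ steps, which uses one turn. This gives the lower bound.

For the upper bound, assume $n\ge\log K/A$, since it is trivial otherwise. In episode $i$, reset at a uniform time $t$ and follow $q_i$ to the end. With $R$ the observed cost, update the weights as in Relay using
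$$\hat\ell_i(\pi)=R\left(\frac{\pi(a_t|s_t)}{q_i(a_t|s_t)}-1\right).$$
The range, centering and second-moment bounds of Lemma A.4 hold with $b=1$. The performance difference lemma [3, 9] states that
$$J(\pi')-J(q)=\sum_t\mathbb E_{s\sim d^t_{\pi'}}[Q^q(s,\pi')-Q^q(s,q)].$$
So $\hat\ell_i(\pi')$ has conditional mean $(J(\pi')-J(q_i))/T$. By (2), $\mathbb EJ(\bar\pi)-J(\pi')\le2T\sqrt{A\log K/n}$.

(b) If the expert's actions are hidden, replacing the expert by $\pi_\theta$ in Theorem 3.2 changes nothing that the learner observes. This gives the lower bound. Relay gives the upper bound, since it never reads those actions. ∎

### Restarts

*Proof of Theorem 3.4.* Take $U$, $U_0$, $F$ and $v=4r/(AT^2)$ from the proof of Theorem 3.1. Let $K_0=(4AT)^6$.

*A fixed table.* Apply Lemma A.1 to a table with $K_0$ rows and weights $1/K_0$, once with $g=(F-\bar F)^2$ and once with $g=F$. By Markov's inequality, each maximum exceeds $(1+\log|U|)/K_0$ with probability at most $1/e$. This threshold is at most $\min\{v,\frac1{16}\}$. Hence some fixed table $x$ satisfies
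$$\frac1{K_0}\sum_\vartheta\big(F(u,x^\vartheta)-\bar F(u)\big)^2\le3v\quad(u\notin U_0),\qquad\frac1{K_0}\sum_\vartheta F(u,x^\vartheta)\ge\frac1{16}\quad(u\in U_0).\tag{5}$$

*The instance.* Let $h=\lfloor\log K/\log K_0\rfloor$, so that $h\ge\max\{1,\log K/(12\log(4AT))\}$. The initial state now consists of a uniform label $\rho$ and a uniform **type** $j\le h$.

Policies are indexed by $\theta\in\{1,\dots,K_0\}^h$, and $\pi_\theta$ plays the row $x^{\theta_j}$ on type $j$. There are at most $K$ policies. The rest of the construction is as in Theorem 3.1, so the class has depth $r$. Draw $\theta$ and the key uniformly.

Whichever state the learner names, reveal the whole string $e(\rho)$ for its label. A completed episode of type $j$ then amounts to a move $u=(a,e)$, answered by a bit with mean $\frac12+\gamma F(u,x^{\theta_j})$.

At most $n$ of the $(n+1)^2$ labels are used in training. Let $u^j\in U_0$ be the string that $\hat\pi$ plays on type $j$ and a uniformly random unused label. The string $e$ of that label is still uniform, so
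$$\text{excess cost}\ \ge\ \frac\gamma2\cdot\frac1h\sum_j\mathbb EF(u^j,x^{\theta_j}).\tag{6}$$

*One type at a time.* Fix $j$ and all coordinates of $\theta$ other than $\theta_j$. Let $E_j$ be the event that at most $2n/h$ episodes have type $j$. Stop the experiment just before this number would be exceeded. Define a null experiment in which bits of type $j$ have mean $\frac12+\gamma\bar F(u)$.

The null experiment does not depend on $\theta_j$. By the chain rule and (5), the relative entropy of the stopped null experiment with respect to the stopped true one, averaged over $\theta_j$, is at most
$$6\gamma^2\cdot3v\cdot\frac{2n}h.$$
Choose $\gamma=\min\{\frac14,\frac1{600}\sqrt{h/(nv)}\}$. By Pinsker's and Jensen's inequalities, the average total variation distance is then at most $\delta=1/128$.

Passing to the null experiment, applying (5), and passing back gives
$$\mathbb E\big[F(u^j,x^{\theta_j})\mathbf 1_{E_j}\big]\ge\tfrac1{16}{\Pr}_0(E_j)-\delta\ge\tfrac1{16}\Pr(E_j)-2\delta.$$
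Average over the other coordinates of $\theta$ and over $j$. In every run, at least half of the events $E_j$ occur. The average in (6) is therefore at least $\frac1{32}-\frac1{64}$, and the excess cost is at least $\gamma/128$. Substituting the values of $h$ and $v$ proves the theorem. ∎
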